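# Sharp Thresholds for Structural Re-identification in Erdős–Rényi Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** An adversary who knows the structure around an individual can look for that structure in an anonymized network. Hay, Miklau, Jensen, Towsley and Li modeled this knowledge by signatures $\mathcal H_i$ of increasing depth. We determine the asymptotic fraction of nodes that these signatures re-identify in the Erdős–Rényi graph $G(n,p)$. The results hold at every depth $i=i(n)\ge2$, when the average degree $d=np$ is a constant $c>1$ and when $d\to\infty$ with $p\le1/2$.

For constant degree, re-identification sets in at depth $\log_c\log n+O(1)$, and we find the profile of the transition. For growing degree, each fixed depth has an explicit sharp threshold in $d$ with a Gaussian critical window. At depth two, almost all nodes are exposed at $d\sim\frac98\log^2n/(\log\log n)^3$. All nodes are exposed at four times this density, where we prove a Poisson limit law. The last threshold was previously known up to constant factors.

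## 1 Introduction

Deleting the names from a network leaves its topology intact, and topology can identify people. Hay et al. [12] measured this danger with a hierarchy of queries: $\mathcal H_1$ reports the degree of a target, $\mathcal H_2$ the degrees of its neighbors, and each later query looks one step further. A target is re-identified when no other node gives the same answer.

Their analysis of Erdős–Rényi (ER) graphs contrasts two densities. At constant average degree, a typical node is hidden from any query of fixed depth. At average degree $c\log n$, they argue that $\mathcal H_2$ already isolates nodes. Later work on canonical labeling showed that $\mathcal H_2$ separates *all* nodes only when the average degree reaches the order of

$$\Lambda=\frac{\log^2 n}{(\log\log n)^3},$$

with the constant undetermined [11, 13]. It also showed that $\mathcal H_3$ separates all nodes from average degree $(1+\delta)\log n$ onward [11].

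A data owner is in trouble long before the last node is exposed. We therefore ask what fraction of the nodes is exposed, and how many candidates remain for the others. Our contributions are as follows. Throughout, $d=np$ and $p\le1/2$.

- **Information in a Signature** We compute how much information $\mathcal H_i$ carries about a typical node, and how this amount fluctuates (Section 3). We then show that, local symmetries aside, a typical node is re-identified when this information exceeds $\log n$ (Section 4).
- **Sparse Graphs** For fixed $d=c>1$ we find the re-identified fraction at every depth $i(n)$. It rises from zero to its final value at $i=\log_c\log n+O(1)$ (Section 5.1).
- **Graphs of Growing Degree** For $d\to\infty$ we give one formula for the re-identified fraction at every depth $i(n)\ge2$. For fixed $i$, the fraction passes from zero to one through a Gaussian window at $d\sim d_i$, where
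$$d_i=\Big(\tfrac98(2i-3)^3\Lambda\Big)^{1/(2i-3)}. \tag{1}$$
For $i\ge3$ this is far below the connectivity threshold (Section 5.2).
- **Complete Re-identification** For $d\to\infty$ and fixed $k\ge2$, we prove a Poisson law for the disappearance of the last $\mathcal H_2$ class with $k$ nodes. It occurs at $d\sim\frac98\big(\frac{k}{k-1}\big)^2\Lambda$ (Section 5.3).

Section 5.4 compares these results with those of [12], and Section 6 reviews the literature and the ideas we borrow from it.

## 2 Modeling the adversary

This section fixes the adversary's knowledge and introduces the random tree that approximates it.

### 2.1 Structural signatures

Let $G=G(n,p)$ and $d=np$. Following [12], $\mathcal H_0$ is constant, and $\mathcal H_i(x)$ is the multiset of the values of $\mathcal H_{i-1}$ on the neighbors of $x$. This is the color of $x$ after $i$ rounds of color refinement.

**Definition 1 (Candidates and risk)** The candidate set of $x$ is $\mathrm{cand}_i(x)=\{y:\mathcal H_i(y)=\mathcal H_i(x)\}$. The node $x$ is *re-identified* if $|\mathrm{cand}_i(x)|=1$. We write $\rho_i$ for the fraction of re-identified nodes.

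Candidate sets shrink as $i$ grows, so $\rho_i$ is nondecreasing in $i$. Unless stated otherwise, $x$ is a uniformly random target. Logarithms are natural, and "whp" means with probability tending to one. We write $o_P$ and $O_P$ for orders in probability.

Let $U_i(x)$ be the tree of non-backtracking walks of length at most $i$ from $x$. We regard it as a *shape*, meaning an isomorphism class of rooted trees. We use two known facts.

**Fact 1** [2, 14] *$\mathcal H_i(x)=\mathcal H_i(y)$ if and only if $U_i(x)=U_i(y)$.*

**Fact 2** [5, 15] *If $d\ge\log^5n$ and $p\le1/2$, then whp all $\mathcal H_2$ signatures are distinct.*

Let $B_r(x)$ consist of $x$ and all edges with an endpoint within distance $r-1$ of $x$. When $B_r(x)$ is a tree, its shape is $U_r(x)$.

### 2.2 The tree model

Let $T$ be a Galton–Watson tree with root $o$ and Poisson($d$) offspring. Let $Z_k$ count its nodes at depth $k$.

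**Fact 3** [3, Chapter I] *For fixed $d=c>1$, $Z_k/c^k$ converges almost surely and in $L^2$ to a variable $W$. The law of $W$ has no atom except at zero. Almost surely, $W>0$ exactly when $T$ is infinite.*

**Definition 2 (Information)** Let $T_i$ be the shape of $T$ cut off at depth $i$, and let $\mu_i$ be its law. The *information* at depth $i$ is $I_i=-\log\mu_i(T_i)$. Its mean is denoted $h_i$.

Let $N_s$ count the children of the root whose subtrees in $T_i$ have shape $s$. These counts are independent Poisson variables with means $d\mu_{i-1}(s)$. Hence

$$\mu_i(T_i)=e^{-d}\prod_s\frac{(d\mu_{i-1}(s))^{N_s}}{N_s!}. \tag{2}$$

**Lemma 1 (Local law)** *Fix $m$, and let $1\le d\le(\log n)^{O(1)}$ and $n-n^{1/10}\le n'\le n$. Let $t_1,\dots,t_m$ be shapes of height at most $r$, each with at most $n^{1/10}$ nodes. For distinct nodes $x_1,\dots,x_m$ of $G(n',p)$, the probability that the $B_r(x_a)$ are disjoint trees of shapes $t_a$ is $(1+o(1))\prod_a\mu_r(t_a)$, uniformly in $r$, $n'$ and the shapes.*

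*Proof* Suppose the shapes have $s$ nodes in total, of which $u$ lie at depth less than $r$. Put $A=\prod_a|\mathrm{Aut}(t_a)|$. Induction on (2) gives $\prod_a\mu_r(t_a)=e^{-du}d^{s-m}/A$. Counting labeled copies shows that the probability in the graph is

$$\frac{(n'-m)(n'-m-1)\cdots(n'-s+1)}{A}\,p^{s-m}(1-p)^{un'-O(s^2)}.$$

The ratio of the two expressions is $\exp(O(d^2n^{-4/5}))$. ∎

**Definition 3 (Moderate parameters)** A sequence $(d,i)$ is *moderate* if $i\ge2$, $d^i\le(\log n)^{O(1)}$, and either $d\to\infty$, or $d=c>1$ is fixed and $i\to\infty$.

For moderate parameters and $r\le3i$, the expected size of $T_r$ is polylogarithmic in $n$. By Lemma 1, the neighborhoods $B_r$ of two fixed nodes can then be coupled whp with independent copies of $T_r$. Chebyshev's inequality gives, for any set of shapes $\mathcal A=\mathcal A(n)$,

$$\tfrac1n\,\big|\{y:B_r(y)\text{ is a tree with shape in }\mathcal A\}\big|=\mu_r(\mathcal A)+o_P(1). \tag{3}$$

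## 3 The information in a signature

We now estimate $I_i$, beginning with depth two and then proceeding by recursion.

### 3.1 Depth two

The shape $T_2$ records, for each $j\ge0$, how many children of the root have $j$ children. These counts are independent Poisson variables with means

$$\lambda_j=d\,e^{-d}d^j/j!.$$

Let $\mathrm{Ent}(\lambda)$ be the entropy of the Poisson($\lambda$) law. Then $h_2$ equals

$$h=h(d)=\sum_{j\ge0}\mathrm{Ent}(\lambda_j).$$

Most of the information comes from the values in $Q=\{j:\lambda_j\ge1\}$.

**Lemma 2 (Information at depth two)** *As $d\to\infty$, we have $|Q|\sim2\sqrt{d\log d}$ and*

$$h\sim\sum_{j\in Q}\tfrac12\log\lambda_j\sim\tfrac13\sqrt d\,(\log d)^{3/2}.$$

*Moreover $\max_t\mu_2(t)\le e^{-(1-o(1))h}$, and $(I_2-h)/(d\log d)^{1/4}$ converges in law to a standard normal variable.*

*Proof* Write $j=d+u\sqrt d$. For $|u|\le2\sqrt{\log d}$, Stirling's formula gives

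$$\log\lambda_j=\tfrac12(\log d-u^2)+O(1).$$

The sequence $\lambda_j$ is unimodal. So for each fixed $K\ge1$, the set $\{j:\lambda_j\ge K\}$ is an interval with endpoints at $u=\pm(\sqrt{\log d}+o(1))$. This gives the size of $Q$, and shows that only $o(|Q|)$ of its elements have $\lambda_j<K$. It also gives

$$\sum_{j\in Q}\tfrac12\log\lambda_j\sim\frac{\sqrt d}{4}\int_{-\sqrt{\log d}}^{\sqrt{\log d}}(\log d-u^2)\,du=\tfrac13\sqrt d\,(\log d)^{3/2}.$$

Outside $Q$, each step away from $d$ multiplies $\lambda_j$ by at most $1-d^{-1/2}$. Hence $\sum_{j\notin Q}\lambda_j^{1/2}=O(\sqrt d)=o(|Q|)$.

For a Poisson($\lambda$) variable $N$, put $Y_\lambda=\lambda-N\log\lambda+\log N!$. Then $I_2$ is a sum of independent variables distributed as the $Y_{\lambda_j}$. For $\lambda<1$, the first three moments of $Y_\lambda$ are $O(\lambda\log^3(e/\lambda))=O(\lambda^{1/2})$.

For $\lambda\ge1$, every atom of $N$ is $O(\lambda^{-1/2})$. Together with Stirling's formula and the inequality $\log z\le z-1$, this gives

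$$-O(1)\le Y_\lambda-\tfrac12\log\lambda\le\frac{(N-\lambda)^2}{\lambda}+\tfrac12\log\frac{N+1}{\lambda}+1.$$

So each moment of $Y_\lambda-\frac12\log\lambda$ is bounded uniformly in $\lambda\ge1$. As $\lambda\to\infty$, the local limit theorem shows that this variable converges in law to a constant plus $\xi^2/2$, with $\xi$ standard normal. Thus $\mathrm{Var}\,Y_\lambda\to1/2$.

Summing over $j$, we obtain

$$h=\sum_{j\in Q}\tfrac12\log\lambda_j+O(|Q|),\qquad \mathrm{Var}\,I_2\sim|Q|/2.$$

The third absolute central moments sum to $O(|Q|)$, so Lyapunov's central limit theorem applies. Finally, $\mu_2(t)\le\prod_{j\in Q}O(\lambda_j^{-1/2})=e^{-(1-o(1))h}$, because $|Q|=o(h)$. ∎

### 3.2 Greater depths

Let $D$ be the degree of the root. Taking logarithms in (2) gives, for $i\ge1$,

$$I_i=\sum_{a=1}^D I_{i-1}^{(a)}+R_i,\qquad R_i=d-D\log d+\sum_s\log N_s!. \tag{4}$$

Here $I_0=0$, and the $I_{i-1}^{(a)}$ are independent copies of $I_{i-1}$, independent of $D$. Since $0\le\sum_s\log N_s!\le\log D!$, we have $\|R_i\|_2\le\bar R$ for a finite $\bar R$ that depends only on $d$. As $d\to\infty$, $\bar R=O(d\log d)$.

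For large $d$, then, each further level multiplies the information by about $d$. Define

$$m_i=d^{i-2}h(d)\quad(i\ge2),\qquad\sigma_2=(d\log d)^{1/4},\qquad\sigma_i=m_i/\sqrt d\quad(i\ge3). \tag{5}$$

**Lemma 3 (Growing degree)** *As $d\to\infty$, uniformly in $i\ge3$,*

$$\Big\|\frac{I_i-m_i}{\sigma_i}-\frac{D-d}{\sqrt d}\Big\|_2\to0.$$

*Consequently $(I_i-m_i)/\sigma_i$ is asymptotically standard normal along any sequence of depths $i\ge2$.*

*Proof* Let $i\ge3$. By (4), $|h_i-dh_{i-1}|\le\bar R$. Since $h_2=m_2$, it follows that $|h_i-m_i|\le2d^{i-3}\bar R$. Lemma 2 gives

$$\frac{d^{i-3}\bar R}{\sigma_i}=\frac{\bar R}{\sqrt d\,h}=O\big((\log d)^{-1/2}\big).$$

So both $h_i-m_i$ and $\bar R$ are $o(\sigma_i)$, uniformly in $i$.

Let $s_i$ be the standard deviation of $I_i$, and write

$$I_i-h_i=(D-d)h_{i-1}+\sum_{a=1}^D\big(I^{(a)}_{i-1}-h_{i-1}\big)+(R_i-\mathbb ER_i).$$

The three terms have $L^2$ norms $\sqrt d\,h_{i-1}$, $\sqrt d\,s_{i-1}$ and at most $\bar R$. For large $d$ this implies

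$$s_i/m_i\le(2+s_{i-1}/m_{i-1})/\sqrt d.$$

As $s_2/m_2\to0$, we get $\sup_{i\ge2}s_i/m_i\to0$. Now divide the decomposition by $\sigma_i=\sqrt d\,m_{i-1}$. The last two terms vanish in $L^2$, and $h_{i-1}/m_{i-1}\to1$ uniformly. ∎

**Lemma 4 (Constant degree)** *Fix $d=c>1$. The limit $\kappa=\kappa(c)=\lim_i h_i/c^i$ exists and is positive and finite, and $I_i/c^i\to\kappa W$ in $L^2$.*

*Proof* Write $|v|$ for the depth of a node $v$. Iterating (4) gives

$$I_i=\sum_{j=1}^i\ \sum_{|v|=i-j}R_j(v),$$

where $R_j(v)$ is computed in the subtree of $v$. Given the first $i-j$ levels, the terms of the inner sum are independent copies of $R_j$. That sum therefore differs from $Z_{i-j}\mathbb ER_j$ by at most $\bar Rc^{(i-j)/2}$ in $L^2$. By Fact 3 and dominated convergence, $I_i/c^i\to\kappa W$ in $L^2$, where $\kappa=\sum_{j\ge1}c^{-j}\mathbb ER_j$. Taking means gives $h_i/c^i\to\kappa$.

It remains to show that $\kappa>0$. Put $b=c\log c/(c-1)$. Since $\mathbb ER_i\ge-c\log c$, we have $h_i-b\ge c(h_{i-1}-b)$. So it suffices that $h_j>b$ for some $j$. The entropy $h_j$ of $T_j$ is at least the conditional entropy of $Z_j$ given $Z_{j-1}$, which is $\mathbb E\,\mathrm{Ent}(cZ_{j-1})$. This tends to infinity, because $Z_{j-1}\to\infty$ with positive probability. ∎

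## 4 From information to candidate sets

A signature with information $I$ should be shared by about $ne^{-I}$ nodes. We verify this for distant candidates. We then treat nearby candidates, whose signatures are correlated with the target's.

### 4.1 Distant candidates

**Proposition 1** *Let $(d,i)$ be moderate, let $w\to\infty$, and put $J=-\log\mu_i(U_i(x))$. Whp $|\mathrm{cand}_i(x)|\ge ne^{-J-w}$, and at most $ne^{-J+w}$ candidates lie at distance greater than $2i$ from $x$.*

*Proof* By Fact 1, the classes are indexed by shapes. Call the class of $t$ small if it has fewer than $n\mu_i(t)e^{-w}$ members. In any graph, the small classes contain at most $ne^{-w}$ nodes altogether. This proves the first assertion.

For the second, condition on $B_i(x)$. Whp it is a tree whose shape $t$ has at most $n^{1/10}$ nodes. Deleting its nodes leaves a graph $G'$ distributed as $G(n-|t|,p)$. Any node $y$ at distance greater than $2i$ from $x$ has the same $U_i(y)$ in $G$ and in $G'$.

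By Lemma 1, the expected number of nodes $y$ of $G'$ for which $B_i(y)$ is a tree of shape $t$ is at most $2n\mu_i(t)$. By Markov's inequality, whp there are at most $\frac12n\mu_i(t)e^w$ of them.

Call $y$ *cyclic* if $B_i(y)$ is not a tree. In that case some path starting at $y$ has at most $2i$ nodes and an additional edge from its last node to an earlier one. So the expected number of cyclic nodes is at most $(2i)^2d^{2i}=n^{o(1)}$. If $\mu_i(t)>n^{-1/2}$, then whp there are fewer than $n\mu_i(t)$ cyclic nodes, which suffices.

For the remaining shapes, let $a_s(t)$ be the probability that $G(n-s,p)$ has a cyclic node $y$ with $U_i(y)=t$. Then $\sum_ta_s(t)\le n^{o(1)}$ for every $s$. By Lemma 1, the probability that $\mu_i(t)\le n^{-1/2}$ and $G'$ has such a node is at most

$$\sum_{s\le n^{1/10}}\ \sum_{|t|=s}2n^{-1/2}a_s(t)\le n^{-2/5+o(1)}.\qquad∎$$

### 4.2 Nearby candidates

In a sparse graph, symmetry protects some nodes forever. Two leaves with a common neighbor are an example. The next event excludes such protection.

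**Definition 4 (Exposable root)** $F$ is the event that $T$ is infinite and that $o$ is fixed by every automorphism of the unrooted tree $T$ that moves only finitely many nodes.

If two children of $o$ have infinite subtrees, such an automorphism fixes a distant node in each, and hence fixes the path between them. So $\mathbb P(F)>0$ when $d>1$.

**Proposition 2** *Let $E_i$ be the event that some $v\in T$ with $1\le|v|\le2i$ has $U_i(v)=U_i(o)$.*

1. *If $d\to\infty$, then $\mathbb P(E_i)\to0$ uniformly in $i\ge2$.*
2. *If $d=c>1$ is fixed, then $\mathbb P(E_i\cap F)\to0$ as $i\to\infty$.*

*Proof* The idea is that $U_i(o)$ sees many offspring counts that $U_i(v)$ does not see.

*Step 1: histograms.* Take $M$ independent Poisson($d$) variables with $d\ge1$, and put $m=M/\sqrt d$. We claim that their histogram takes any given value with probability $O(m^{-10})$.

Split $\lfloor d\rfloor,\dots,\lfloor d\rfloor+39$ into twenty pairs. Each of these forty values has probability $\Theta(d^{-1/2})$. Reveal which pair, if any, contains each variable. Except with probability $20e^{-\Omega(m)}$, each pair receives $\Omega(m)$ variables. The numbers of variables taking the smaller value in each pair are then independent binomials, with success probabilities bounded away from $0$ and $1$. Each has atoms of size $O(m^{-1/2})$, and the claim follows.

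*Step 2: a union bound.* Fix $L\ge1$ and $\delta>0$, and let $i>L$. For a node $b$ at depth $L$, let $M_b$ count the nodes at depth $i-1$ outside the subtree of $b$. Let $A$ be the event that $M_b\ge\delta d^{i-1}$ for every such $b$.

Consider $v$ in the subtree of $b$ with $|v|\ge2L-1$. Its distance to each of those $M_b$ nodes is at least

$$|v|+(i-1)-2(L-1)\ge i.$$

So $U_i(v)$ does not depend on what lies below them. Condition on the rest of the tree. The equality $U_i(o)=U_i(v)$ then prescribes the histogram of their $M_b$ independent offspring counts. The expected number of nodes with $|v|\le2i$ is $O(d^{2i})$, so Step 1 gives

$$\mathbb P\big(A,\text{ and }U_i(v)=U_i(o)\text{ for some }v\text{ with }2L-1\le|v|\le2i\big)=O\big(\delta^{-10}d^{15-8i}\big). \tag{6}$$

*Step 3: growing degree.* Take $L=1$ and $\delta=1/2$. The variance of $Z_{i-1}/d^{i-1}$ is at most $1/(d-1)$. If $Y_b$ counts the nodes at depth $i-1$ in the subtree of a child $b$ of the root, then $\mathbb E\sum_bY_b^2\le2d^{2i-3}$. Thus $\max_bY_b=o_P(d^{i-1})$, and $A$ holds whp. The bound in (6) is $O(1/d)$, which proves part 1.

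*Step 4: constant degree.* Fix $\eta>0$. Choose $L$ so large that, outside an event of probability $\eta$, an infinite $T$ has two nodes at depth $L$ with infinite subtrees. When it does, Fact 3 gives $\liminf_i\min_bM_b/c^{i-1}>0$. We can therefore choose $\delta$ with $\limsup_i\mathbb P(F\setminus A)\le2\eta$. In view of (6), only the finitely many nodes with $|v|\le2L-2$ remain.

The events $\{U_i(v)=U_i(o)\}$ decrease with $i$. By König's lemma, their intersection is the event that some automorphism $\psi$ of $T$ sends $o$ to $v$. It suffices to show that, for each possible node $v\ne o$, this is almost surely incompatible with $F$.

Let $\ell=|v|$. For each node $b$ at depth $\ell$, let $W_b$ be the martingale limit of its subtree. If $\psi$ exists, the spheres of radius $r$ around $o$ and $v$ have equal sizes. Dividing by $c^r$ and letting $r\to\infty$ gives

$$\sum_{|b|=\ell}\big(c^{-\mathrm{dist}(v,b)}-c^{-\ell}\big)W_b=0.$$

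Given the first $\ell$ levels, the $W_b$ are independent and have no atom except zero. So almost surely this equation forces $\mathrm{dist}(v,b)=\ell$ for every $b$ with an infinite subtree.

If $T$ is infinite, it follows that $\ell$ is even and that every infinite ray from $o$ leaves the path from $o$ to $v$ at its midpoint $z$. The components of $T-z$ containing $o$ and $v$ are therefore finite. Every infinite ray from $o$ or from $v$ reaches $z$ after $\ell/2$ steps, so $\psi(z)=z$. Thus $\psi$ maps the first component onto the second. Exchanging these two components and fixing everything else is an automorphism that moves $o$ and only finitely many other nodes. Hence $F$ fails. ∎

For moderate parameters, $B_{3i}(x)$ can be coupled whp with $T_{3i}$, and it determines $U_i(y)$ for all $y$ within distance $2i$ of $x$. Proposition 2 therefore controls the nearby candidates in $G$. Under the same coupling, $J=I_i$.

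## 5 Theoretical risk assessment

We now combine these estimates, first for sparse graphs and then for denser ones. In each proof we pass freely to subsequences.

### 5.1 Sparse graphs

At constant degree the information grows like $\kappa Wc^i$. It therefore reaches $\log n$ at depth $\log_c\log n+O(1)$.

**Theorem 1 (Sparse ER random graphs)** *Let $p=c/n$ with $c>1$ fixed. For every sequence of depths $i=i(n)$,*

$$\rho_i=\mathbb P\big(F\cap\{\kappa Wc^i>\log n\}\big)+o_P(1).$$

*In particular, $\rho_i\to0$ if $i-\log_c\log n\to-\infty$, and $\rho_i\to\mathbb P(F)>0$ if $i-\log_c\log n\to+\infty$, both in probability. Along any sequence with $c^i/\log n\to\theta\in[0,\infty)$,*

$$\frac{\log|\mathrm{cand}_i(x)|}{\log n}\longrightarrow\max(0,\,1-\kappa\theta W)\quad\text{in law.}$$

*Proof* We first identify nodes that no signature exposes. Let $K_r$ be the event that $T$ has height less than $r$, or that some automorphism moves $o$ and fixes all nodes of depth at least $r$. This event is determined by $T_r$, and it increases to the complement of $F$.

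Fix $r$, and suppose that $B_r(x)$ is a tree whose shape satisfies $K_r$. Then either an automorphism of $G$ moves $x$, or $B_r(x)$ is the whole component of $x$. In the second case the component has size $O_P(1)$, and by (3) each fixed rooted tree occurs as the component of linearly many nodes. So, outside an event of probability $o(1)$, such an $x$ is not re-identified at any depth. Letting $r$ grow, we obtain

$$\sup_j\rho_j\le\mathbb P(F)+o_P(1). \tag{7}$$

Now suppose that $c^i/\log n\to\theta\in(0,\infty)$, so that $(c,i)$ is moderate. By Lemma 4, $I_i/\log n\to\kappa\theta W$, and this limit has no atom at $1$. Taking $w=\sqrt{\log n}$, we have $|J-\log n|>w$ whp.

Since $\mathbb P(K_i\setminus K_r)$ is small for large fixed $r$, targets whose shapes satisfy $K_i$ are re-identified with probability $o(1)$. Since $\mathbb P(K_i^c\setminus F)\to0$, Proposition 2 shows that the other targets whp have no nearby candidate besides themselves. Proposition 1 now shows that whp $x$ is re-identified exactly when its shape fails $K_i$ and $J>\log n$. By (3),

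$$\rho_i=\mathbb P\big(K_i^c\cap\{I_i>\log n\}\big)+o_P(1)=\mathbb P\big(F\cap\{\kappa\theta W>1\}\big)+o_P(1).$$

Whp only $n^{o(1)}$ nodes lie within distance $2i$ of $x$. So Proposition 1 also gives the limit law of $\log|\mathrm{cand}_i(x)|/\log n$.

Finally, suppose that $c^i/\log n$ tends to $0$ or to $\infty$. Compare $i$ with a depth $i'$ for which $c^{i'}/\log n\in[\theta',c\theta']$, and let $\theta'$ tend to $0$ or to $\infty$ respectively. Monotonicity in the depth, together with (7), gives the result. ∎

### 5.2 Graphs of growing degree

When $d\to\infty$, symmetries become rare and the information concentrates. Let $\Phi$ be the standard normal distribution function, and recall $m_i$ and $\sigma_i$ from (5).

**Theorem 2 (ER random graphs of growing degree)** *Let $d=np\to\infty$ with $p\le1/2$. For every sequence of depths $i=i(n)\ge2$,*

$$\rho_i=\Phi\Big(\frac{m_i-\log n}{\sigma_i}\Big)+o_P(1)$$

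*and*

$$\log|\mathrm{cand}_i(x)|=\max(0,\,\log n-m_i)+O_P(\sigma_i).$$

*Here $m_i\sim\frac13d^{\,i-3/2}(\log d)^{3/2}$ and $\sigma_i=o(m_i)$.*

*Proof* The last sentence follows from Lemma 2.

Suppose first that $(d,i)$ is moderate, and take $w=\sqrt{\sigma_i}$. By Lemma 3, $(J-m_i)/\sigma_i$ is asymptotically normal, so $|J-\log n|>w$ whp. By Propositions 1 and 2, whp

$$\max(1,\,ne^{-J-w})\le|\mathrm{cand}_i(x)|\le1+ne^{-J+w}.$$

This gives the size of the candidate set. It also shows that whp $x$ is re-identified exactly when $J>\log n$. By (3), $\rho_i=\mathbb P(I_i>\log n)+o_P(1)$, and Lemma 3 gives the formula.

If $d\ge\log^5n$, then $m_i/\log n\to\infty$, and both assertions follow from Fact 2. Otherwise, let $i_0$ be the least integer with $d^{i_0-2}\ge\log n$. Then $d^{i_0}\le d^3\log n$, so depths $i\le i_0$ are moderate. For $i\ge i_0$ we have $m_i/\log n\to\infty$. The moderate case shows that $x$ is re-identified whp at depth $i_0$, and hence at every greater depth. ∎

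Solving $m_i=\log n$ gives one threshold for each depth.

**Corollary 1 (Thresholds)** *Fix $i\ge2$ and $\varepsilon>0$, let $d\to\infty$ with $p\le1/2$, and define $d_i$ by (1). If $d\le(1-\varepsilon)d_i$, then $\rho_i=o_P(1)$. If $d\ge(1+\varepsilon)d_i$, then $\rho_i=1-o_P(1)$. If $d\sim a\,d_i$ for a constant $0<a\le1$, then*

$$|\mathrm{cand}_i(x)|=n^{1-a^{i-3/2}+o_P(1)}.$$

*Proof* Put $\alpha=i-3/2$, so that $d_i^\alpha=3\alpha^{3/2}\log n/(\log\log n)^{3/2}$. If $d\sim a\,d_i$ for a constant $a>0$, then $\log d\sim\alpha^{-1}\log\log n$, and so $m_i\sim a^\alpha\log n$. The function $d^\alpha(\log d)^{3/2}$ is increasing, so all three claims follow from Theorem 2. ∎

### 5.3 Complete re-identification

Just above $d_2=\frac98\Lambda$, almost every node is exposed by $\mathcal H_2$, but some small classes survive. To follow them we need estimates for events of polynomially small probability.

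**Lemma 5 (Coincidences)** *Fix positive integers $s$ and $K$, and let $d\to\infty$ with $d\le\log^5n$. Let $S$ be a set of at most $s$ nodes, and condition on any configuration of the edges inside $S$. Let $S_1,\dots,S_g$ be disjoint nonempty subsets of $S$, and put $\ell=\sum_a(|S_a|-1)$. The probability that $\mathcal H_2$ is constant on every $S_a$ is at most*

$$n^{o(1)}e^{-(1-o(1))\ell h}+n^{-K}.$$

*Proof* For $j\in Q$, let $V_j$ be the set of nodes of degree $j$ in $G-S$. Then $\mathbb E|V_j|\sim n\lambda_j/d\ge n/d$. The edge-exposure martingale of $|V_j|$ has increments of size at most $2$ and total conditional variance at most $2nd$. By Freedman's inequality [8], a deviation of size $t$ has probability at most $2\exp(-t^2/(4nd+4t))$. Taking $t=n/(3d)$, we find that $|V_j|\ge n\lambda_j/(2d)$ for all $j\in Q$, except with probability $o(n^{-K})$. Condition on such a graph $G-S$.

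For $y\in S$, let $N(y)\in\mathbb Z^Q$ list the numbers of neighbors of $y$ in the sets $V_j$. All coordinates of all these vectors are independent binomials, and coordinate $j$ has mean at least $\lambda_j/2$. By Lemma 2, each atom of $N(y)$ is at most

$$\prod_{j\in Q}O(\lambda_j^{-1/2})=e^{-(1-o(1))h}.$$

The probability that more than $K$ nodes outside $S$ have at least two neighbors in $S$ is at most $(s^2d^2/n)^{K+1}=o(n^{-K})$. Outside this event, all but at most $s+K$ neighbors of each $y\in S$ lie outside $S$ and have degree in $G$ exactly one more than in $G-S$. Then $\mathcal H_2(y)=\mathcal H_2(y')$ implies

$$\|N(y)-N(y')\|_1\le4(s+K).$$

Reveal $N$ at one node of each $S_a$. Each of the other $\ell$ vectors must fall in a set of at most $(2|Q|+1)^{4(s+K)}=n^{o(1)}$ values. The bound follows from independence. ∎

The probability that $k$ independent copies of $T_2$ coincide is

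$$q_k=\sum_t\mu_2(t)^k=\prod_{j\ge0}\ \sum_{m\ge0}\Big(\frac{e^{-\lambda_j}\lambda_j^m}{m!}\Big)^k.$$

The next theorem says that signatures in the graph coincide as often as independent ones do.

**Theorem 3 (The last anonymous groups)** *Fix $k\ge2$, let $d=np\to\infty$ with $p\le1/2$, and put $\nu=\binom nkq_k$. Let $X$ count the sets of $k$ nodes that share an $\mathcal H_2$ signature. Then*

$$\mathbb P(X=0)=e^{-\nu}+o(1).$$

*If $\nu$ has a finite limit, then $X$ converges in law to a Poisson variable with that mean. For fixed $\varepsilon>0$, whp*

- *$X>0$ if $d\le(1-\varepsilon)\frac98\big(\frac k{k-1}\big)^2\Lambda$;*
- *$X=0$ if $d\ge(1+\varepsilon)\frac98\big(\frac k{k-1}\big)^2\Lambda$.*

*In particular, the sharp threshold for $\mathcal H_2$ to re-identify every node is $d\sim\frac92\Lambda$.*

*Proof* We have $q_k=\mathbb Ee^{-(k-1)I_2}$. Jensen's inequality and the bound on $\max_t\mu_2(t)$ in Lemma 2 give

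$$q_k=e^{-(1+o(1))(k-1)h}.$$

We may assume that $h/\log n\to\beta\in[0,\infty]$. Put $\beta_k=k/(k-1)$. If $\beta>\beta_k$, then $\nu\to0$. Also $X=0$ whp, either by Fact 2 or by Lemma 5 and a union bound. So assume $\beta\le\beta_k$, and put $f(s)=s-(s-1)\beta$. Then $\nu=n^{f(k)+o(1)}$. We compute the factorial moments of $X$, always taking $K$ in Lemma 5 sufficiently large.

*Disjoint sets.* Fix $r$ disjoint $k$-sets. We claim that $\mathcal H_2$ is constant on each of them with probability $(1+o(1))q_k^r$.

Consider first the event that the $rk$ neighborhoods $B_2$ are disjoint trees. A shape of height two with more than $n^{1/10}$ nodes contains a node of degree at least $n^{1/21}$. Such shapes have total probability smaller than any power of $n$, both in $G$ and under $\mu_2$. Summing Lemma 1 over the other shapes gives a contribution of $(1+o(1))q_k^r$.

If the neighborhoods are not disjoint trees, then $G$ contains a witness with at most four edges. This is either a path between two of the given nodes, or a path from one of them with an additional edge closing a cycle. A witness has more edges than it has nodes outside the given sets, so the expected number of witnesses is $O(d^4/n)$. For each possible witness, apply Lemma 5 with its nodes added to $S$. The total contribution is at most $n^{-1-r(k-1)\beta+o(1)}=o(q_k^r)$. This proves the claim, and in particular $\mathbb EX\sim\nu$.

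*Overlapping sets.* Given $r$ distinct $k$-sets that are not all disjoint, merge overlapping sets into clusters. The cluster sizes $s_1,\dots,s_g$ are at least $k$, and one of them exceeds $k$. By Lemma 5, the tuples with these cluster sizes contribute at most

$$n^{f(s_1)+\dots+f(s_g)+o(1)} \tag{8}$$

to the $r$-th factorial moment.

Suppose that $\nu$ has a finite limit. Then $\beta=\beta_k$, so $f(s)=(k-s)/(k-1)$ and (8) tends to zero. The $r$-th factorial moment is therefore $\nu^r+o(1)$, which gives the Poisson limit.

Suppose instead that $\nu\to\infty$. Two $k$-sets with $j$ common nodes, where $1\le j\le k-1$, satisfy

$$f(2k-j)-2f(k)=-j+(j-1)\beta\le\frac{j-k}{k-1}<0.$$

So $\mathbb EX(X-1)\sim\nu^2$, and $X>0$ whp by Chebyshev's inequality.

Finally, $d\sim a\,d_2$ gives $\beta=\sqrt a$, as in the proof of Corollary 1. The transition is therefore at $d\sim\beta_k^2d_2$. ∎

For example, let $d\sim a\,d_2$ with $a>1$, and suppose that $\sqrt a/(\sqrt a-1)$ is not an integer. Then whp the largest $\mathcal H_2$ class has exactly $\lfloor\sqrt a/(\sqrt a-1)\rfloor$ nodes.

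### 5.4 Discussion

Theorem 1 extends the sparse-graph guarantee of [12] from fixed depth to its full range. A typical node has $n^{1-o(1)}$ candidates as long as $c^i=o(\log n)$, and this fails once $c^i$ is of order $\log n$. Squaring the size of the network thus buys only a bounded number of additional levels of protection.

Theorem 2 corrects the second part of Theorem 2 of [12], which asserts that $\mathcal H_2$ classes have vanishing expected size when $d=c\log n$. Uniqueness of all signatures at this density was already ruled out in [11, 13]. We find that a typical candidate set has size

$$n\exp\Big(-\big(\tfrac13+o_P(1)\big)\sqrt{c\log n}\,(\log\log n)^{3/2}\Big).$$

This does not conflict with the simulations in [12], which used $n=10^5$. Summing the series numerically gives $h(12)>17$, while $\log10^5\approx11.5$. At that size, the entropy criterion itself points to exposure.

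The broader warning of [12], that size alone does not hide nodes, holds at much lower densities than they considered. The query $\mathcal H_3$ exposes almost every node at average degree of order $(\log n)^{2/3}/\log\log n$. For $\mathcal H_4$, the order is $(\log n)^{2/5}/(\log\log n)^{3/5}$.

## 6 Related work

### 6.1 Structural anonymity

The adversary model and the question we study come from Hay et al. [12]. Romanini et al. [16] examined how the uniqueness of radius-one neighborhoods varies with network size and average degree. De Jong et al. [6] observed experimentally that anonymity drops steeply at radius two, and they stressed the role of twin nodes.

### 6.2 Canonical labeling and shotgun assembly

Babai and Kučera [4] analyzed color refinement on $G(n,1/2)$. Czajka and Pandurangan [5] showed that $\mathcal H_2$ separates all nodes at polylogarithmic average degree, and Mossel and Ross [15] lowered the requirement to $d\gg\log^2n$.

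The closest results to Theorems 2 and 3 are those of Johnston et al. [13] and Gaudio et al. [11]. The former prove that all $\mathcal H_2$ signatures are distinct once $d\ge C\Lambda$, for a large constant $C$. Both papers find coincidences when $d$ is a small multiple of $\Lambda$, and the argument of [11] works for multiples below $1/64$. Gaudio et al. also prove the result on $\mathcal H_3$ quoted in Section 1. Sorting neighbors by degree and bounding binomial atoms, as in Lemma 5, is the method of [5, 13, 15]. Deleting nodes to restore independence and counting signatures by pigeonhole both appear in [11]. More recently, Rybicki et al. [17] constructed short identifiers from neighbors' degrees at polynomial average degree.

For constant average degree, Verbitsky and Zhukovskii [18] and Anastos et al. [1] describe the coloring obtained when refinement runs until it stabilizes. The final value $\mathbb P(F)$ in Theorem 1 is in line with their descriptions. What Theorem 1 adds is the depth at which this value is approached and the profile along the way. By comparison, reconstructing the whole graph from its neighborhoods needs a radius of order $\log n$, with a constant determined by Ding et al. [7].

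### 6.3 Random unlabeled trees

The Poisson representation (2) is standard, and it plays a central role in Ganassali et al. [10]. Ganassali, Lelarge and Massoulié [9] estimated the number of automorphisms of deep Poisson Galton–Watson trees with large mean. That calculation is closely related to the first-order estimates of Section 3, including the order $\sqrt d\,(\log d)^{3/2}$. Comparisons like Lemma 1 are standard. One appears in [7], as does the use of the atomless law of $W$ to exclude isomorphisms between infinite trees.

## 7 Conclusion

In ER graphs of constant supercritical degree or growing degree, re-identification is decided by comparing the information in a signature with $\log n$. This comparison gives the exposed fraction and the typical size of a candidate set at every depth from two onward. At depth two it also locates the disappearance of the last anonymous groups.

Our results assume an adversary whose knowledge is exact. The corresponding thresholds for noisy knowledge, and for the power-law graphs also considered in [12], are natural next questions.

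## References

1. M. Anastos, M. Kwan, and B. Moore. Smoothed analysis for graph isomorphism. arXiv:2410.06095, 2024.
2. D. Angluin. Local and global properties in networks of processors. In *Proceedings of the Twelfth ACM Symposium on Theory of Computing*, 1980.
3. K. B. Athreya and P. E. Ney. *Branching Processes*. Springer, 1972.
4. L. Babai and L. Kučera. Canonical labelling of graphs in linear average time. In *Proceedings of the Twentieth Symposium on Foundations of Computer Science*, 1979.
5. T. Czajka and G. Pandurangan. Improved random graph isomorphism. *Journal of Discrete Algorithms*, 6(1):85–92, 2008.
6. R. G. de Jong, M. P. J. van der Loo, and F. W. Takes. The effect of distant connections on node anonymity in complex networks. arXiv:2306.13508, 2023.
7. J. Ding, Y. Jiang, and H. Ma. Shotgun threshold for sparse Erdős–Rényi graphs. arXiv:2208.09876, 2022.
8. D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1):100–118, 1975.
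9. L. Ganassali, M. Lelarge, and L. Massoulié. Correlation detection in trees for planted graph alignment. *Annals of Applied Probability*, 34, 2024.
10. L. Ganassali, L. Massoulié, and G. Semerjian. Statistical limits of correlation detection in trees. *Annals of Applied Probability*, 34, 2024.
11. J. Gaudio, M. Z. Rácz, and A. Sridhar. Average-case and smoothed analysis of graph isomorphism. arXiv:2211.16454, 2022.
12. M. Hay, G. Miklau, D. Jensen, D. Towsley, and C. Li. Resisting structural re-identification in anonymized social networks. *The VLDB Journal*, 19(6):797–823, 2010.
13. T. Johnston, G. Kronenberg, A. Roberts, and A. Scott. Shotgun assembly of random graphs. arXiv:2211.14218, 2022.
14. A. Krebs and O. Verbitsky. Universal covers, color refinement, and two-variable counting logic: Lower bounds for the depth. In *Proceedings of the Thirtieth Symposium on Logic in Computer Science*, 2015.
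15. E. Mossel and N. Ross. Shotgun assembly of labeled graphs. *IEEE Transactions on Network Science and Engineering*, 6(2):145–157, 2019.
16. D. Romanini, S. Lehmann, and M. Kivelä. Privacy and uniqueness of neighborhoods in social networks. arXiv:2009.09973, 2020.
17. J. Rybicki, O. Verbitsky, and M. Zhukovskii. What can be computed in average anonymous networks? arXiv:2604.02192, 2026.
18. O. Verbitsky and M. Zhukovskii. Canonical labeling of sparse random graphs. arXiv:2409.18109, 2024.
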